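\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\hT}{\widehat{\Theta}}

\title{Minimax-Optimal Always-Valid Risk Bounds\\ for Online Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

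\begin{document}
\maketitle

\begin{abstract}
An always-valid risk bound lets an analyst inspect a running experiment at any time with one confidence budget $\alpha$. Wang and Li proposed such a bound for low-rank matrix completion. It is infinite until every entry has been observed, and we show that it cannot hold over an unbounded horizon. We prove a replacement that is valid from the first observation, for any given adaptive policy and sub-exponential martingale noise. For a rank-$r$ matrix with larger dimension $d$, entries bounded by $\gamma$ and noise level $\sigma$, a weighted nuclear-norm estimator has squared Frobenius error of order at most
\[
\sigma^2\,\frac{rd+x}{n}+\gamma^2\Big\lfloor\frac{rd\,e^{-n}+x}{n}\Big\rfloor,
\qquad x=\log(1/\alpha)+\log\log(16+n),
\]
at all times. Here $n$ is a constant multiple of the smallest cumulative sampling probability of an entry. No logarithm of the dimension appears. For uniform sampling we prove that every term is necessary. This also determines the offline minimax rate at every sample size and noise level, up to constant factors in the risk and the sample size.
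\end{abstract}

\section{Introduction}

We study matrix completion under continuous monitoring. A policy reveals noisy entries of a low-rank matrix $\Theta^*\in\mathbb{R}^{d_1\times d_2}$ one at a time, choosing each entry in the light of earlier feedback. The analyst may stop at any moment and needs an error guarantee at that moment. Write $d=d_1\vee d_2$ and let $r$ bound the rank.

Wang and Li \cite{WL} formulated this problem. For $\sigma^2$-sub-Gaussian martingale noise and a loss of curvature at least $l$, their main theorem asserts that with probability $1-\alpha$, for all $t$,
\begin{equation}\label{eq:WL}
\fro{\hT_t-\Theta^*}^2\le \frac{48^2\sigma^2}{l^2}\cdot\frac{S_t}{d\,\bar p_t}\cdot\frac{rd\,\log((d_1+d_2)/\alpha)}{t\,\bar p_t}.
\end{equation}
Here $t\bar p_t$ is the smallest number of observations of an entry, and $tS_t$ is the largest number of observations in a row or column. In particular $S_t/(d\bar p_t)\ge1$. They give a similar bound for sub-exponential noise.

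Three obstacles separate \eqref{eq:WL} from an optimal guarantee.
\textbf{(a) Missing entries.} The bound is infinite while any entry is unobserved. Under uniform sampling this lasts for about $d_1d_2\log(d_1d_2)$ steps, although the matrix has only $O(rd)$ parameters.
\textbf{(b) Excess factors.} The bound pays for the imbalance of the policy and for $\log d$, and it multiplies $\log(1/\alpha)$ by $rd$.
\textbf{(c) Long horizons.} No estimator admits an always-valid squared risk bound of order $1/t$, so \eqref{eq:WL} needs a correction (Remark~\ref{rem:false}).

\subsection{Main contributions}

\textbf{(i) An always-valid bound from the first observation.} Theorem~\ref{thm:main} replaces the minimal count $t\bar p_t$ by the minimal cumulative sampling probability. Under uniform sampling with a fixed signal-to-noise ratio, the bound is informative after order $rd$ observations. The estimator solves a convex program whose tuning depends on neither $r$ nor $\alpha$. If the sampling probabilities are unknown, it can be run on the counts alone. It then replaces
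\[
\frac{S_t}{d\,\bar p_t}\,rd\,\log\frac{d_1+d_2}{\alpha}
\qquad\text{in \eqref{eq:WL} by}\qquad
rd+\log\frac1\alpha+\log\log(16+t\bar p_t),
\]
up to a universal constant.

\textbf{(ii) Matching lower bounds.} Theorem~\ref{thm:lower} shows that under uniform sampling each term of our bound is necessary. The bound separates the cost of noise from the cost of missing entries. The latter decays exponentially once $t$ exceeds $d_1d_2$, and then vanishes. To our knowledge this description is new even for independent data and a fixed sample size.

\textbf{(iii) Concentration without independence.} We control both the gradient and the curvature of the loss using only scalar exponential supermartingales. The main tool is a randomized rounding of matrices with bounded entries and bounded nuclear norm (Lemma~\ref{lem:round}).

\subsection{Related Works}

\textbf{Offline noisy matrix completion.} The classical bounds for nuclear-norm estimators under an entrywise constraint carry a factor $\log d$ \cite{KLT,NW,Klopp14,Lafond}. Bounds without it were obtained in \cite{KMO,Klopp15} for sampling without repetition. For independent sampling with replacement, the sharpest result we know is that of Liu and Weng \cite[Theorem 2.3]{LW}. They obtain mean squared error $O((\sigma^2\vee\gamma^2)rd/t)$ at a fixed time $t\gtrsim(d_1\wedge d_2)\log^4 d\,\log(dt)$, for a nearly uniform sampling law that need not be known. The Gaussian lower bound of \cite{KLT} has $\sigma^2\wedge\gamma^2$ in place of $\sigma^2\vee\gamma^2$. For uniform sampling we close this gap and remove the condition on $t$. Bounds proportional to $\sigma^2$ are known for the smaller class of incoherent, well-conditioned matrices \cite{Chen}.

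\textbf{Dependent sampling and continuous monitoring.} Duan, Li and Xia \cite{DLX} analyze gradient descent under an $\varepsilon$-greedy policy. Their bounds are proportional to $\sigma^2$ and include entrywise control, but they assume incoherence, a good initialization and a polynomial horizon, and they lose a factor $\log^4d$. Tang, Chen and Xu \cite{TCX} treat entries observed in independent matchings. Our handling of time follows the theory of confidence sequences \cite{Howard}, from which we take geometric epochs and the reduction to stopping times. The need for an iterated logarithm in sequential testing goes back to Farrell \cite{Farrell}.

\textbf{Concentration tools.} The proof in \cite{WL} rests on the matrix martingale method of Tropp \cite{Tropp}, which is the source of its $\log d$. Our rounding combines Maurey's empirical method \cite{Pisier} with a clipping step modeled on the light and heavy pairs of Kahn and Szemer\'edi \cite{FKS}. For dense samples we also use generic chaining \cite{Talagrand,Dirksen}. Our weights are a discrete analogue of the classical time change of a counting process by its compensator. That a penalty need not depend on the confidence level was shown for the Lasso by Bellec, Lecu\'e and Tsybakov \cite{BLT}.

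\subsection{Notations}

Let $m=d_1\wedge d_2$. Entries are indexed by $a\in[d_1]\times[d_2]$, and $E_a$ is the corresponding matrix unit. We write $\ip{A}{B}$ for the trace inner product, $A^{\circ2}$ for the entrywise square, and $\one_S$ for the indicator matrix of a set $S$ of entries. The Frobenius, nuclear, operator and entrywise maximum norms are $\fro{\cdot}$, $\nuc{\cdot}$, $\|\cdot\|_{\mathrm{op}}$ and $\mx{\cdot}$. The sum of the absolute values of the entries is $\|\cdot\|_1$. Absolute values and inequalities of matrices are entrywise. The letters $C,c$ denote positive universal constants that may change from line to line.

\section{Problem formulation}

This section describes the model, the guarantee we seek, the estimator and the assumptions.

\textbf{Model specifications.} At time $t$ the policy selects an entry $\pi_t$, and we observe
\[
y_t=G'(\Theta^*_{\pi_t})+\epsilon_t ,
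\]
where $G$ is known. The pairs $(\pi_t,y_t)$ are adapted to a filtration $(\cF_t)_{t\ge0}$. We let $\cH_{t-1}$ be generated by $\cF_{t-1}$ and $\pi_t$.

\textbf{Summary statistics for the policy.} Define
\[
q_t(a)=\PP(\pi_t=a\mid\cF_{t-1}),\qquad Q_t(a)=\sum_{s\le t}q_s(a),\qquad n_t=\min_aQ_t(a).
\]
We call $n_t$ the \emph{coverage}. For a level $n>0$, the \emph{shortfall} is
\[
D_t(n)=\sum_a\big(1-Q_t(a)/n\big)_+ .
\]
It is at most the number of entries with $Q_t(a)<n$, so it vanishes when $n\le n_t$. We take the policy as given, so that $q_t$ is available to the analyst. No upper or lower bound on $q_t$ is assumed. Three examples are useful.
\begin{itemize}
\item Call the policy \emph{predictable} if $\pi_t$ is $\cF_{t-1}$-measurable. Then $Q_t$ is the matrix of counts and $n_t=t\bar p_t$. Every policy becomes predictable when $(\cF_t)$ is replaced by $(\cH_t)$, and this does not alter the assumptions below. Thus the counts can always be used, with no knowledge of the policy.
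\item If step $s$ explores uniformly with probability $\eta_s$ and is otherwise arbitrary, then $n_t\ge\sum_{s\le t}\eta_s/(d_1d_2)$.
\item If rows arrive in an arbitrary predictable order and the column is uniform, then $d_2n_t$ is the smallest number of visits to a row.
\end{itemize}

\subsection{Always-Valid Prediction}

\begin{definition}\label{def:av}
An adapted sequence $\beta_t\in[0,\infty]$ is an \emph{always-valid squared risk bound} for estimators $(\hT_t)$, with budget $\alpha$, if
\[
\PP\big(\exists t\ge1:\ \fro{\hT_t-\Theta^*}^2>\beta_t\big)\le\alpha .
\]
\end{definition}

Such a bound remains valid at any data-dependent stopping time.

\subsection{Online matrix completion}

Fix a level $n>0$. We use the observations of an entry until its cumulative sampling probability reaches $n$, and ignore the later ones. Precisely, with $0/0=0$, put
\[
w_s(a)=\frac{(Q_s(a)\wedge n)-(Q_{s-1}(a)\wedge n)}{q_s(a)}\in[0,1],\qquad w_s=w_s(\pi_s).
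\]
Each $w_s(a)$ is $\cF_{s-1}$-measurable, and
\begin{equation}\label{eq:tele}
\sum_{s\le t}q_s(a)w_s(a)=Q_t(a)\wedge n .
\end{equation}
Let $\hT_{t,n}$ be any solution of the convex program
\begin{equation}\label{eq:prog}
\min_{\mx{\Theta}\le\gamma}\ \sum_{s\le t}w_s\big[G(\Theta_{\pi_s})-y_s\Theta_{\pi_s}\big]+\lambda_n\nuc{\Theta},
\qquad \lambda_n=2C_1\sigma\sqrt{nd},
\end{equation}
where $C_1$ is the universal constant of Lemma~\ref{lem:grad}. The default estimator $\hT_t$ uses $n=2^{\lfloor\log_2n_t\rfloor}$, and is $0$ if $n_t=0$. The program at level $n$ stops changing once $n_t\ge n$. So the default estimator needs one optimization per doubling of the coverage.

\subsection{Regularity conditions}

The following assumptions are in force throughout. They are implied by those of \cite{WL}.

\begin{assumption}
For some $1\le r\le m$ and $\gamma>0$, the matrix $\Theta^*$ belongs to $\mathcal M(r,\gamma)=\{\Theta:\operatorname{rank}\Theta\le r,\ \mx{\Theta}\le\gamma\}$.
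\end{assumption}

\begin{assumption}
The function $G$ is twice differentiable on $[-\gamma,\gamma]$, with $G''\ge l>0$ there.
\end{assumption}

\begin{assumption}\label{as:noise}
For some $\sigma>0$, we have $\E[e^{\theta\epsilon_t}\mid\cH_{t-1}]\le e^{\theta^2\sigma^2/2}$ for all $t$ and all $|\theta|\le1/\sigma$.
\end{assumption}

Assumption~\ref{as:noise} describes sub-exponential martingale noise. We call the noise \emph{sub-Gaussian} if the inequality holds for all real $\theta$.

\section{Formal results}

Section~\ref{sec:pen} reduces the problem to curvature and gradient estimates and states the first of them. Section~\ref{sec:grad} states the second. Section~\ref{sec:main} gives the main theorem. Proofs are in Appendix~\ref{app:main}.

\subsection{Penalization design principle}\label{sec:pen}

At a fixed level $n$, define the score matrix and the padded design matrix
\[
Z_t=\frac1\sigma\sum_{s\le t}w_s\epsilon_sE_{\pi_s},\qquad
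W_t=\sum_{s\le t}w_sE_{\pi_s}+\sum_a(n-Q_t(a))_+E_a .
\]
The padding has total mass $nD_t(n)$.

\begin{lemma}[Basic inequality]\label{lem:basic}
The error $\Delta=\hT_{t,n}-\Theta^*$ satisfies
\[
\frac l2\sum_{s\le t}w_s\Delta_{\pi_s}^2+\lambda_n\nuc{\Delta}\le\sigma\ip{Z_t}{\Delta}+3\lambda_n\sqrt r\,\fro{\Delta}.
\]
\end{lemma}

\textbf{Restricted strong convexity.} When entries are missing, the loss is flat in some directions. The next lemma gives curvature in all directions that are nearly of low rank and not too concentrated. Throughout, $n_0=10^4$.

\begin{lemma}[Always-valid curvature]\label{lem:rsc}
There is a universal $C_2\ge3$ with the following property. Let $n>0$ and $\kappa,x\ge1$, and put
\[
H=C_2\,\frac{\kappa d\,e^{-n/n_0}+x}{n}.
\]
With probability at least $1-2e^{-x}$, we have
\[
\ip{W_t}{\Delta^{\circ2}}\ge\frac n8\fro{\Delta}^2
\]
for all $t$ and all $\Delta$ with $\nuc{\Delta}^2\le\kappa\fro{\Delta}^2$ and $H\mx{\Delta}^2\le\fro{\Delta}^2$.
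\end{lemma}

The last restriction is automatic when $H\le1$. This produces the integer part in our bound.

\subsection{Gradient norm control}\label{sec:grad}

The usual analysis asks the penalty to dominate the operator norm of the gradient. That forces it to grow with the confidence level and with the few most heavily sampled rows. We ask it to dominate only the first of the three terms below.

\begin{lemma}[Always-valid gradient bound]\label{lem:grad}
There is a universal $C_1$ with the following property. Let $n>0$ and $x\ge1$, and put $x'=x+d\,\one\{n<1\}$. With probability at least $1-2e^{-x}$, for all $t$ and all $\Delta$,
\[
\ip{Z_t}{\Delta}\le C_1\Big(\sqrt{nd}\,\nuc{\Delta}+\sqrt{nx}\,\fro{\Delta}+x'\mx{\Delta}\Big).
\]
If the policy is predictable and the noise is sub-Gaussian, the last term can be omitted.
\end{lemma}

\subsection{Always-valid prediction error process}\label{sec:main}

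Define $x_n=\log(1/\alpha)+\log\log(16+n)$ and
\begin{equation}\label{eq:rate}
\cR(n,x)=\min\bigg\{\gamma^2d_1d_2,\ \ \frac{\sigma^2}{l^2}\cdot\frac{rd+x}{n}+\gamma^2\Big\lfloor\frac{rd\,e^{-n}+x}{n}\Big\rfloor\bigg\},
\end{equation}
with $\cR(0,x)=\gamma^2d_1d_2$. This function is nonincreasing in $n$ and nondecreasing in $x$.

\begin{theorem}[Always-valid risk bound]\label{thm:main}
There are universal constants $C,c>0$ such that the following statements hold for every $\alpha\in(0,1)$.

\textbf{(a) Any policy.} With probability at least $1-\alpha$, for all $t\ge1$ and all $n\in\{2^j:j\in\mathbb Z\}$,
\begin{equation}\label{eq:levels}
\fro{\hT_{t,n}-\Theta^*}^2\le C\,\cR(cn,x_n)+64\gamma^2D_t(n).
\end{equation}
On the same event, for all $t\ge1$,
\begin{equation}\label{eq:main}
\fro{\hT_t-\Theta^*}^2\le C\,\cR(cn_t,x_{n_t}).
\end{equation}

\textbf{(b) Counts only.} Suppose the policy is predictable, so that $n_t=t\bar p_t$. With probability at least $1-\alpha$, for all $t$ with $n_t\ge1$,
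\[
\fro{\hT_t-\Theta^*}\le\frac{C\sigma}{l}\bigg(\sqrt{\frac{rd+x_{n_t}}{n_t}}+\frac{x_{n_t}}{n_t}\bigg).
\]
For sub-Gaussian noise the term $x_{n_t}/n_t$ can be omitted.
\end{theorem}

\begin{remark}
Part (b) applies to every policy allowed in \cite{WL} and uses no further information. Part (a) covers the completion regime $t\ll d_1d_2$, where \eqref{eq:WL} is infinite. Since \eqref{eq:levels} holds at all levels at once, the level may be chosen after seeing the data. For example, $K$ entries that the policy never samples add at most $64\gamma^2K$ to the bound.
\end{remark}

\begin{remark}
The integer part in \eqref{eq:rate} is the cost of missing entries. It is of order $\gamma^2(rd+x)/n$ for $n\le1$. In \eqref{eq:main} it is exactly zero once $n_t\ge C\log(2d/\alpha)$.
\end{remark}

Dropping the exponential and the integer part, and using $n_t\le t$, gives a simpler statement.

\begin{corollary}
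Suppose $q_s(a)\ge\eta_s/(d_1d_2)$ for all $s$ and $a$, where $\eta_s\ge0$ may depend on the past. With probability at least $1-\alpha$, for all $t\ge1$,
\[
\frac{\fro{\hT_t-\Theta^*}^2}{d_1d_2}\le C\Big(\frac{\sigma^2}{l^2}+\gamma^2\Big)\frac{rd+\log(1/\alpha)+\log\log(16+t)}{\sum_{s\le t}\eta_s}.
\]
\end{corollary}

\section{Lower bounds}

In this section $G(z)=z^2/2$, so $l=1$, and the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. A policy is a rule that chooses $\pi_t$ from the earlier data and independent randomness. Put $\bar n_t=t/(d_1d_2)$. Every policy has $n_t\le\bar n_t$, with equality for uniform sampling.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\alpha\le1/10$, and fix a policy. Suppose a deterministic sequence $(\beta_t)$ is an always-valid squared risk bound with budget $\alpha$ for some estimators $(\widetilde\Theta_t)$, under every $\Theta^*\in\mathcal M(r,\gamma)$.

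\textbf{(a) Any policy.} For all $t\ge1$,
\[
\beta_t\ge c\min\Big\{\gamma^2d_1d_2,\ \sigma^2\,\frac{rd+\log(1/\alpha)}{\bar n_t}\Big\}.
\]

\textbf{(b) Uniform sampling.} If the $\pi_t$ are independent and uniform, then for all $t\ge1$,
\[
\beta_t\ge c\,\cR\big(16\bar n_t,\log(1/\alpha)\big).
\]

\textbf{(c) Long horizons.} For any policy, $\displaystyle\limsup_{t\to\infty}\frac{\bar n_t\beta_t}{\log\log t}\ge\frac{\sigma^2}{8}$.

Parts (a) and (b) require validity only at the single time $t$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Under uniform sampling, (b) matches \eqref{eq:main} up to constant factors in the risk and the sample size, apart from the iterated logarithm. By (c), that term is necessary along a sequence of times. By (a) and (c), the noise term is optimal in the same sense for every policy with $n_t\ge c\bar n_t$.

\begin{remark}[Offline rate]
Under uniform sampling, fix $t$ and take $n=\bar n_t$. All weights equal one, so \eqref{eq:prog} is the classical nuclear-norm estimator. The single-level bound \eqref{eq:single} below, with $x=\log(4/\alpha)$, shows that its squared error is at most $C\cR(c\bar n_t,\log(1/\alpha))$ with probability at least $1-\alpha$, for $\alpha\le1/10$. By (b), it is therefore minimax optimal, in the sense just described, for all $t$, $\sigma$ and $\gamma$.
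\end{remark}

\begin{remark}[The correction to \eqref{eq:WL}]\label{rem:false}
Let the policy cycle through the entries in a fixed order. The right side of \eqref{eq:WL} is then deterministic and $O(1/t)$, which contradicts (c). The same applies to the sub-exponential bound of \cite{WL}. Their proof invokes a maximal inequality with a fixed threshold and a fixed variance cap, and then lets both vary with $t$.
\end{remark}

\section{Conclusions and Future Directions}

Weighting by cumulative sampling probability gives an always-valid bound for any given adaptive policy, including at times when most entries are unobserved. Under uniform sampling the bound is minimax optimal, and continuous monitoring costs only an additive iterated logarithm.

Several limitations remain. Our constants are large and have not been evaluated, so a practical monitor would need sharper ones. Before every entry has been seen, our optimal rate relies on knowing the sampling probabilities. Finally, we do not claim optimality for each individual unbalanced policy, where the observations we discard may carry useful information.

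\appendix

\section{Main Proofs}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{One level.} Fix any $n>0$ and $x\ge1$. Put $\Gamma=rd+x$ and $\kappa=64\Gamma/d$, and let $H$ and $x'$ be as in Lemmas~\ref{lem:rsc} and~\ref{lem:grad}. Then $x'\le\Gamma$ and $x'\le nH$. Work on the event where both lemmas hold, which has probability at least $1-4e^{-x}$.

Fix $t$, and write $\Delta=\hT_{t,n}-\Theta^*$, $F=\fro{\Delta}$ and $b=\mx{\Delta}$. Note that $b\le F$ and $b\le2\gamma$. Lemmas~\ref{lem:basic} and~\ref{lem:grad} give
\begin{equation}\label{eq:combined}
\frac l2\sum_{s\le t}w_s\Delta_{\pi_s}^2+C_1\sigma\sqrt{nd}\,\nuc{\Delta}\le C_1\sigma\big(7\sqrt{n\Gamma}\,F+x'b\big).
\end{equation}

If $F^2<Hb^2$, then $H>1$, and so $F^2\le4\gamma^2H\le8\gamma^2\lfloor H\rfloor$.

If $F^2\ge Hb^2$, then $x'b\le\sqrt{\Gamma}\sqrt{nH}\,b\le\sqrt{n\Gamma}\,F$. The right side of \eqref{eq:combined} is thus at most $8C_1\sigma\sqrt{n\Gamma}\,F$. It follows that $\nuc{\Delta}\le\sqrt\kappa\,F$, so Lemma~\ref{lem:rsc} applies:
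\[
\frac n8F^2\le\sum_{s\le t}w_s\Delta_{\pi_s}^2+4\gamma^2nD_t(n)\le\frac{16C_1\sigma}{l}\sqrt{n\Gamma}\,F+4\gamma^2nD_t(n).
\]
Now $F^2\le uF+v$ implies $F^2\le u^2+2v$. Also $H\le65C_2(rd\,e^{-n/n_0}+x)/n$. In both cases, therefore, for all $t$,
\begin{equation}\label{eq:single}
F^2\le\frac{C\sigma^2}{l^2}\cdot\frac{rd+x}{n}+8\gamma^2\Big\lfloor65C_2\,\frac{rd\,e^{-n/n_0}+x}{n}\Big\rfloor+64\gamma^2D_t(n).
\end{equation}

\textbf{All levels.} At level $n=2^j$ take $x=\log(12/\alpha)+2\log(1+|j|)$. The failure probabilities sum to at most $\alpha$, since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$.

For $n\ge1$ we have $x\le Cx_n$. For $1/d\le n<1$ we have $x\le C(x_n+d)$ and $d\le2rd\,e^{-n/n_0}$. So for $n\ge1/d$, inequality \eqref{eq:single} and the trivial bound $F^2\le4\gamma^2d_1d_2$ give \eqref{eq:levels} when $c$ is small enough. For $n<1/d$ and $c\le1/2$ we have $rd\,e^{-cn}/(cn)\ge d^2$. Then $\cR(cn,x_n)=\gamma^2d_1d_2$, and the trivial bound suffices.

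If $n_t>0$, the default level lies in $(n_t/2,n_t]$ and has zero shortfall. This gives \eqref{eq:main} after halving $c$. If $n_t=0$, then \eqref{eq:main} is trivial.

\textbf{Part (b).} For a predictable policy with $n_t\ge1$, the default level satisfies $1\le n\le n_t$. By \eqref{eq:tele}, $\sum_{s\le t}w_s\Delta_{\pi_s}^2=nF^2$. On the event above, \eqref{eq:combined} and $b\le F$ give
\[
F\le\frac{2C_1\sigma}{l}\Big(7\sqrt{\Gamma/n}+x/n\Big),\qquad x\le Cx_n .
\]
For sub-Gaussian noise, the second form of Lemma~\ref{lem:grad} removes $x/n$. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

The matrix $\Theta^*$ is feasible in \eqref{eq:prog}. Optimality and $G''\ge l$ give
\[
\frac l2\sum_{s\le t}w_s\Delta_{\pi_s}^2-\sigma\ip{Z_t}{\Delta}\le\lambda_n\big(\nuc{\Theta^*}-\nuc{\Theta^*+\Delta}\big).
\]
Let $\Delta_2$ be obtained by projecting $\Delta$ on the left and right onto the orthogonal complements of the column and row spaces of $\Theta^*$. Then $\Delta_1=\Delta-\Delta_2$ has rank at most $2r$ and $\fro{\Delta_1}\le\fro{\Delta}$. Moreover $\nuc{\Theta^*+\Delta_2}=\nuc{\Theta^*}+\nuc{\Delta_2}$. Hence
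\[
\nuc{\Theta^*}-\nuc{\Theta^*+\Delta}\le2\nuc{\Delta_1}-\nuc{\Delta}\le3\sqrt r\,\fro{\Delta}-\nuc{\Delta},
\]
which proves the lemma. \qed

\subsection{Two reductions}\label{app:red}

Lemmas~\ref{lem:rsc} and~\ref{lem:grad} each assert that an adapted process stays in a fixed closed set. It suffices to prove them at an arbitrary bounded stopping time $T$. Indeed, one can then take $T$ to be the first exit time truncated at $N$, and let $N\to\infty$. We fix such a $T$ and write
\[
Z=Z_T,\qquad W=W_T,\qquad \bar Z=\frac1\sigma\sum_{s\le T}w_s|\epsilon_s|E_{\pi_s},\qquad U=\{a:W_a<n/4\}.
\]

A \emph{code length} on a countable set is a function $L$ with $\sum_Be^{-L(B)}\le1$. Suppose $\E e^{\xi(B)}\le1$ for each $B$. Markov's inequality and a union bound give
\begin{equation}\label{eq:union}
\PP\big(\xi(B)\le L(B)+x\text{ for all }B\big)\ge1-e^{-x}.
\end{equation}
We combine \eqref{eq:union} with the moment bounds of Lemma~\ref{lem:mgf} and the families $\mathcal B,\mathcal V$ of Lemma~\ref{lem:round}. The symbol $\Er$ denotes expectation over the rounding in that lemma, with the data held fixed. We abbreviate $\Lambda=10kd\sqrt\delta+x$.

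\subsection{Proof of Lemma~\ref{lem:rsc}}

By homogeneity we may assume $\fro{\Delta}=F$, where $F=\sqrt H/2$. Then $\mx{\Delta}\le1/2$ and $\nuc{\Delta}\le\rho$, where $\rho=\sqrt\kappa\,F$ is deterministic. Note that
\begin{equation}\label{eq:nF}
nF^2=\tfrac14C_2\big(\kappa d\,e^{-n/n_0}+x\big).
\end{equation}

\textbf{The case $n\le n_0$.} Apply Lemma~\ref{lem:round} with $\delta=1/2$ and $k=\lceil2^{15}\kappa\rceil$. By Lemma~\ref{lem:mgf}(c,d) and \eqref{eq:union}, with probability at least $1-2e^{-x}$, all $B\in\mathcal B$ and $V\in\mathcal V$ satisfy
\[
\ip{W}{B^{\circ2}}\ge\frac n2\fro{B}^2-L(B)-x,\qquad \ip{W}{V}\le2n\|V\|_1+L(V)+x .
\]
Take the pair $(B,V)$ associated with $\Delta$. It has $\|V\|_1\le64\kappa F^2/k\le F^2/512$. Since $W\ge0$,
\begin{align*}
\ip{W}{\Delta^{\circ2}}&\ge\Er\ip{W}{B^{\circ2}}-24\ip{W}{V}\\
&\ge\frac n2\big(F^2-24\|V\|_1\big)-48n\|V\|_1-25\Lambda\ \ge\ \frac{3n}8F^2-25\Lambda .
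\end{align*}
Here $\Lambda\le C(\kappa d+x)$ and $e^{-n/n_0}\ge e^{-1}$. By \eqref{eq:nF}, $25\Lambda\le nF^2/4$ if $C_2$ is large enough.

\textbf{The case $n>n_0$.} Apply Lemma~\ref{lem:round} with $\delta=e^{-n/32}$ and $k=\lceil\kappa\rceil$. By Lemma~\ref{lem:mgf}(e) and \eqref{eq:union}, with probability at least $1-2e^{-x}$, all $B\in\mathcal B$ and $V\in\mathcal V$ satisfy
\[
\frac n8\ip{\one_U}{B^{\circ2}}\le\delta^4\fro{B}^2+L(B)+x,\qquad \frac n8\ip{\one_U}{V}\le\delta^4\|V\|_1+L(V)+x .
\]
The pair associated with $\Delta$ has $\delta^4\|V\|_1\le4F^2$. Therefore
\begin{align*}
\frac n8\ip{\one_U}{\Delta^{\circ2}}&\le\frac n8\,\Er\ip{\one_U}{B^{\circ2}}+24\cdot\frac n8\ip{\one_U}{V}\\
&\le\delta^4\big(F^2+48\|V\|_1\big)+25\Lambda\ \le\ 193F^2+25\Lambda .
\end{align*}
Now $\Lambda\le20\kappa d\,e^{-n/64}+x\le80nF^2/C_2$ by \eqref{eq:nF}. For $C_2\ge10^5$ we obtain
\[
\ip{\one_U}{\Delta^{\circ2}}\le\Big(\frac{1544}{n}+\frac{16000}{C_2}\Big)F^2\le\frac{F^2}2 .
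\]
Outside $U$ the entries of $W$ are at least $n/4$. Hence $\ip{W}{\Delta^{\circ2}}\ge nF^2/8$. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}

\textbf{The case $n<1$.} Let $k=\lceil x/d\rceil$, so that $x\le kd\le x+d$. Apply Lemma~\ref{lem:round} with $\delta=1/2$ and $\rho=k\sqrt{d/n}$. By Lemma~\ref{lem:mgf}(a,b) and \eqref{eq:union}, with probability at least $1-2e^{-x}$, all $B\in\mathcal B$ and $V\in\mathcal V$ satisfy
\[
\ip{Z}{B}\le n\fro{B}^2+L(B)+x,\qquad\ip{\bar Z}{V}\le3n\|V\|_1+L(V)+x .
\]
Consider the norm
\[
\mathcal N(\Delta)=\max\big\{2\mx{\Delta},\ \nuc{\Delta}/\rho,\ \sqrt{n/(kd)}\,\fro{\Delta}\big\}.
\]
If $\mathcal N(\Delta)\le1$, then $n\fro{\Delta}^2\le kd$, and the pair associated with $\Delta$ has $n\|V\|_1\le64kd$. Since $|Z|\le\bar Z$,
\[
\ip{Z}{\Delta}\le\Er\ip{Z}{B}+12\ip{\bar Z}{V}\le n\fro{\Delta}^2+60n\|V\|_1+13\Lambda\le Ckd .
\]
By homogeneity, every $\Delta$ satisfies
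\[
\ip{Z}{\Delta}\le Ckd\,\mathcal N(\Delta)\le C\big(kd\mx{\Delta}+\sqrt{nd}\,\nuc{\Delta}+\sqrt{nkd}\,\fro{\Delta}\big).
\]
The claim follows from $kd\le x+d$ and $\fro{\Delta}\le\nuc{\Delta}$.

\textbf{The case $n\ge1$.} We use three published results. In them, $\gamma_1$ and $\gamma_2$ are Talagrand's chaining functionals, and $\mathcal E$ is a $d_1\times d_2$ matrix of independent standard symmetric exponential variables.
\begin{enumerate}
\item[(F1)] \cite[Theorems 3.2 and 3.5]{Dirksen} Let $\varrho_1,\varrho_2$ be metrics on $\cT$. Suppose a separable process satisfies $\PP\big(|X_A-X_{A'}|\ge\sqrt u\,\varrho_2(A,A')+u\,\varrho_1(A,A')\big)\le2e^{-u}$ for all $u>0$ and $A\ne A'$ in $\cT$. Then for $A_0\in\cT$ and $x\ge1$, with probability at least $1-e^{-x}$,
\[
\sup_{A\in\cT}|X_A-X_{A_0}|\le C\big(\gamma_2(\cT,\varrho_2)+\gamma_1(\cT,\varrho_1)+\sqrt x\operatorname{diam}_{\varrho_2}\cT+x\operatorname{diam}_{\varrho_1}\cT\big).
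\]
The same holds with all terms involving $\varrho_1$ deleted from both hypothesis and conclusion.
\item[(F2)] \cite{Talagrand} For every bounded set $\cT$ of matrices, $\gamma_2(\cT,\fro{\cdot})+\gamma_1(\cT,\mx{\cdot})\le C\,\E\sup_{A\in\cT}\ip{\mathcal E}{A}$.
\item[(F3)] \cite{Latala} $\E\|\mathcal E\|_{\mathrm{op}}\le C\sqrt d$.
\end{enumerate}
For $A\ne0$, apply Lemma~\ref{lem:mgf}(a) to $\pm\theta A$ with $\theta=\min\{\sqrt{u/n}/\fro{A},\,1/\mx{A}\}$. This gives
\begin{equation}\label{eq:tail}
\PP\big(|\ip{Z}{A}|\ge2\sqrt{nu}\,\fro{A}+u\mx{A}\big)\le2e^{-u}.
\end{equation}
So (F1) applies to $X_A=\ip{Z}{A}$, with $\varrho_2$ and $\varrho_1$ induced by $2\sqrt n\fro{\cdot}$ and $\mx{\cdot}$. Take $A_0=0$ and
\[
\cT=\big\{A:\sqrt{nd}\,\nuc{A}+\sqrt{nx}\,\fro{A}+x\mx{A}\le1\big\}.
\]
By (F3), $\E\sup_{A\in\cT}\ip{\mathcal E}{A}\le C/\sqrt n$. By (F2) and $n\ge1$, both chaining functionals in (F1) are at most $C$. The two diameter terms are at most $4$ and $2$. Thus $\sup_{A\in\cT}\ip{Z}{A}\le C$ with probability at least $1-e^{-x}$, and homogeneity finishes this case.

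\textbf{Predictable policy and sub-Gaussian noise.} Now Lemma~\ref{lem:mgf}(a) holds for all $A$, so \eqref{eq:tail} holds without $u\mx{A}$. Delete $x\mx{A}$ from the definition of $\cT$ and use the second form of (F1). The argument then works for every $n>0$. \qed

\section{Auxiliary Lemmas}

\subsection{Exponential moments at a stopping time}

\begin{lemma}\label{lem:mgf}
Let $Z,\bar Z,W,U$ be as in Appendix~\ref{app:red}. For deterministic matrices with $\mx{A}\le1$ and $0\le V\le1$,
\begin{align*}
&\text{(a)}\ \ \E e^{\ip{Z}{A}}\le e^{n\fro{A}^2},
&&\text{(b)}\ \ \E e^{\ip{\bar Z}{V}}\le e^{3n\|V\|_1},\\
&\text{(c)}\ \ \E e^{\ip{W}{V}}\le e^{2n\|V\|_1},
&&\text{(d)}\ \ \E e^{-\ip{W}{V}}\le e^{-n\|V\|_1/2},\\
&\text{(e)}\ \ \E e^{(n/8)\ip{\one_U}{V}}\le\exp\big(e^{-n/8}\|V\|_1\big).
\end{align*}
If the policy is predictable and the noise is sub-Gaussian, then (a) holds for every $A$.
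\end{lemma}

\begin{proof}
Suppose an adapted sequence satisfies $\E[e^{\xi_s}\mid\cH_{s-1}]\le1+w_sf_{\pi_s}$ for a deterministic matrix $f$. Then $\E[e^{\xi_s}\mid\cF_{s-1}]\le\exp\big(\sum_aq_s(a)w_s(a)f_a\big)$. By \eqref{eq:tele} and optional stopping,
\begin{equation}\label{eq:super}
\E\exp\Big(\sum_{s\le T}\xi_s-\ip{Q_T\wedge n}{f}\Big)\le1 .
\end{equation}

For (a), take $\xi_s=w_s\epsilon_sA_{\pi_s}/\sigma$ and $f=A^{\circ2}$, using $e^{v/2}\le1+v$ on $[0,1]$. For (b), note that $\E[e^{|\epsilon_s|/\sigma}\mid\cH_{s-1}]\le2\sqrt e<4$. By convexity, $\E[e^{v|\epsilon_s|/\sigma}\mid\cH_{s-1}]\le1+3v$ for $v\in[0,1]$. Take $\xi_s=w_s|\epsilon_s|V_{\pi_s}/\sigma$ and $f=3V$. In both cases $Q_T\wedge n\le n$ gives the claim.

For (c), take $\xi_s=w_sV_{\pi_s}$ and $f=2V$, using $e^v\le1+2v$ on $[0,1]$. For (d), take $\xi_s=-w_sV_{\pi_s}$ and $f=-V/2$, using $e^{-v}\le1-v/2$ on $[0,1]$. Since $(Q_T\wedge n)+(n-Q_T)_+=n$, the exponent in \eqref{eq:super} is at least $\ip{W}{V}-2n\|V\|_1$ in the first case. In the second it is at least $-\ip{W}{V}+n\|V\|_1/2$.

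For (e), apply (d) with $V=\one_S$. Markov's inequality gives $\PP(S\subseteq U)\le e^{-n|S|/4}$ for every set $S$. Expanding the product, whose coefficients are nonnegative, yields
\[
\E\prod_a\Big(1+\one\{a\in U\}\big(e^{nV_a/8}-1\big)\Big)\le\prod_a\Big(1+e^{-n/4}\big(e^{nV_a/8}-1\big)\Big).
\]
Convexity gives $e^{nV_a/8}-1\le V_ae^{n/8}$, and (e) follows.

Finally, for sub-Gaussian noise, $\exp\big(\ip{Z_t}{A}-\frac12\sum_{s\le t}w_s^2A_{\pi_s}^2\big)$ is a supermartingale for every $A$. For a predictable policy, \eqref{eq:tele} gives $\sum_{s\le t}w_s^2A_{\pi_s}^2\le n\fro{A}^2$.
\end{proof}

\subsection{Randomized rounding}

\begin{lemma}\label{lem:round}
Let $k\ge1$ be an integer, $0<\delta\le1/2$ and $\rho>0$. There are countable families $\mathcal B$ and $\mathcal V$ of matrices, with entries in $[-1,1]$ and $[0,1]$ respectively, and a code length $L$ on each, such that the following holds. For every $\Delta$ with $\mx{\Delta}\le1/2$ and $\nuc{\Delta}\le\rho$, there are a finitely supported random $B\in\mathcal B$ and a nonrandom $V\in\mathcal V$ with
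\begin{gather*}
|\Er B-\Delta|\le12V,\qquad|\Er B^{\circ2}-\Delta^{\circ2}|\le24V,\qquad\|V\|_1\le\frac{4\rho^2}{k\delta^4},\\
\Er L(B)\le10kd\sqrt\delta,\qquad L(V)\le10d\sqrt\delta .
\end{gather*}
\end{lemma}

\begin{proof}
\textbf{An unbiased approximation.} By the singular value decomposition, $\Delta=\rho XX'^{\top}$, where $X$ and $X'$ each have $m$ orthogonal columns and Frobenius norm at most one. Let $g$ be uniform on $\{\pm1\}^m$, and set $u=\sqrt d\,Xg$ and $u'=\sqrt d\,X'g$. Orthogonality gives $\|u\|_2^2\le d$, so $\|u\|_1\le d$, and likewise for $u'$. Also $\Er\,uu'^{\top}=d\Delta/\rho$.

Given $g$, round every coordinate of $\delta u$ and $\delta u'$ to an adjacent integer, independently and without bias. Call the results $z$ and $z'$. Then
\[
\Er\big[|z_i|\mid g\big]=\delta|u_i|,\qquad\Er\big[z_i^2\mid g\big]\le1+\delta^2u_i^2,
\]
and likewise for $z'$. From $k$ independent copies of $(z,z')$, form
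\[
A=\frac{\rho}{kd\delta^2}\sum_{h=1}^kz^{(h)}z'^{(h)\top},\qquad\text{so that }\Er A=\Delta .
\]

\textbf{Its variance.} Let $X_i$ and $X'_j$ denote rows. Put $p_i=\lfloor\delta d\|X_i\|_2^2\rfloor$ and $p'_j=\lfloor\delta d\|X'_j\|_2^2\rfloor$. Then $\|p\|_1,\|p'\|_1\le\delta d$. Moreover $1+\delta^2\Er u_i^2\le2(1+p_i)$, and likewise for $u'_j$. A Rademacher sum has fourth moment at most three times its squared variance. So $\Er[u_i^2u_j'^2]\le3\,\Er u_i^2\,\Er u_j'^2$ by Cauchy--Schwarz, and
\[
\operatorname{Var}A_{ij}\le\frac{\rho^2}{kd^2\delta^4}\,\Er\big[(1+\delta^2u_i^2)(1+\delta^2u_j'^2)\big]\le\frac{12\rho^2}{kd^2\delta^4}(1+p_i)(1+p'_j).
\]
Define
\[
V_{ij}=\min\Big\{1,\ \frac{\rho^2}{kd^2\delta^4}(1+p_i)(1+p'_j)\Big\}.
\]
Both $\sum_i(1+p_i)$ and $\sum_j(1+p'_j)$ are at most $2d$, which gives the bound on $\|V\|_1$.

\textbf{Clipping.} Let $B$ be $A$ with its entries clipped to $[-1,1]$. Because $|\Delta_a|\le1/2$,
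\[
|B_a-\Delta_a|\le\min\{|A_a-\Delta_a|,\tfrac32\},\qquad|A_a-B_a|\le\big(|A_a-\Delta_a|-\tfrac12\big)_+\le(A_a-\Delta_a)^2 .
\]
Hence $|\Er B_a-\Delta_a|$ and $\Er(B_a-\Delta_a)^2$ are both at most $\min\{\operatorname{Var}A_a,9/4\}\le12V_a$. The identity $B_a^2-\Delta_a^2=(B_a-\Delta_a)^2+2\Delta_a(B_a-\Delta_a)$ then gives $|\Er B_a^2-\Delta_a^2|\le24V_a$.

\textbf{Code lengths.} Give an integer $v$ the probability $\frac{1-\delta}{1+\delta}\delta^{|v|}$, and give integer vectors the product law. A vector $v$ of length at most $d$ has negative log-probability at most $\|v\|_1\log(1/\delta)+4\delta d$. Each of $z,z',p,p'$ has expected $\ell_1$ norm at most $\delta d$. Its expected negative log-probability is therefore at most $\delta d(\log(1/\delta)+4)\le5d\sqrt\delta$.

The matrix $B$ is a function of $2k$ integer vectors, and $V$ is a function of two nonnegative integer vectors. Neither function depends on $\Delta$. Let $\mathcal B$ and $\mathcal V$ be their ranges. Let $L$ of a matrix be the negative logarithm of the product probability of its preimage. These are code lengths, and they satisfy the stated bounds.
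\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By transposing, assume $d_1=d$ and $d_2=m$. Write $n=\bar n_t$ and $x=\log(1/\alpha)$. We use two constructions.

\textbf{Blocks.} For an integer $1\le h\le m/r$, choose $r$ disjoint groups of $h$ columns. A \emph{block} is the intersection of a row with a group, so there are $M=rd$ blocks. Give each block the constant value $\pm\theta$, with independent fair signs and $0<\theta\le\gamma$. Set all other entries to zero. The resulting matrix lies in $\mathcal M(r,\gamma)$. Estimate each sign by the sign of the sum of $\widetilde\Theta_t$ over the block. Each wrong sign contributes at least $h\theta^2$ to the squared error.

\textbf{Constant matrices.} Let $\PP_\theta$ be the law when all entries equal $\theta$. Under $\PP_\theta$ the responses are independent $N(\theta,\sigma^2)$ variables, whatever the policy. The likelihood ratio of the data up to time $t$ against $\PP_0$ is $\exp\big(\sigma^{-2}\sum_{s\le t}(\theta y_s-\theta^2/2)\big)$.

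\subsection{Part (a)}

We first apply Assouad's method, with $h=\lfloor m/r\rfloor$ and $\theta^2=\min\{\gamma^2,\sigma^2M/(4t)\}$. Flipping one sign changes the law by a Kullback--Leibler divergence equal to $2\theta^2/\sigma^2$ times the expected number of visits to that block. These numbers sum to at most $t$. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over blocks, is at most $\sqrt{\theta^2t/(\sigma^2M)}\le1/2$.

The number $N$ of wrong signs therefore has $\E N\ge M/4$. Since $N\le M$, we get $\PP(N\ge M/8)\ge1/7>\alpha$. Hence
\[
\beta_t\ge\frac{h\theta^2M}8\ge\frac{\theta^2d_1d_2}{16}\ge c\min\{\gamma^2d_1d_2,\ \sigma^2rd/n\}.
\]

Next compare $\PP_0$ and $\PP_\theta$, with $\theta^2=\min\{\gamma^2,\sigma^2x/(2t)\}$. Their divergence at time $t$ is at most $x/4$. If $\beta_t<\theta^2d_1d_2/4$, then $\widetilde\Theta_t$ yields a test with both errors at most $\alpha$. The Bretagnolle--Huber inequality gives $2\alpha\ge\frac12\alpha^{1/4}$, which is false for $\alpha\le1/10$. So $\beta_t\ge c\min\{\gamma^2d_1d_2,\sigma^2x/n\}$. The two bounds together prove (a).

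\subsection{Part (b)}

Put $u=rd\,e^{-16n}/(16n)$ and $v=x/(16n)$. By (a), it remains to prove $\beta_t\ge c\gamma^2\min\{d_1d_2,\lfloor u+v\rfloor\}$. This is trivial unless $u\vee v\ge1/2$, and we always have $\lfloor u+v\rfloor\le2(u\vee v)$. So the following two cases suffice. Both use the fact that a fixed set of $h\le d_1d_2/2$ entries is entirely unobserved at time $t$ with probability
\[
p_h=\big(1-h/(d_1d_2)\big)^t\ge e^{-2hn}.
\]

\textbf{Suppose $u\ge1/2$.} Use blocks with $\theta=\gamma$. If $n\le1/4$, take $h=\min\{\lfloor m/r\rfloor,\lfloor1/(4n)\rfloor\}$, so that $p_h\ge e^{-1/2}$. If $n>1/4$, take $h=1$, so that $Mp_h\ge rd\,e^{-2n}\ge4u$. Since $M\ge2$, in both cases
\[
Mp_h\ge1\qquad\text{and}\qquad hMp_h\ge c\min\{d_1d_2,u\}.
\]
Let $N$ count the blocks that are unobserved and wrongly signed. Given the data, the signs of unobserved blocks are independent and fair. Two given blocks are both unobserved with probability $(1-2h/(d_1d_2))^t\le p_h^2$. Thus $\E N=Mp_h/2\ge1/2$ and $\operatorname{Var}N\le\E N$. Cantelli's inequality gives
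\[
\PP(N>\E N/2)\ge\frac{\E N}{\E N+4}\ge\frac19>\alpha .
\]
Hence $\beta_t\ge\gamma^2hMp_h/4\ge c\gamma^2\min\{d_1d_2,u\}$.

\textbf{Suppose $v\ge1/2$.} Let $z=\min\{2v,d_1d_2/2\}\ge1$. If $z\le d$, let $S$ consist of $\lfloor z\rfloor$ entries of one column. Otherwise let it consist of $\lfloor z/d\rfloor$ whole columns. Then $z/2\le|S|\le z$, and $\gamma\one_S$ has rank one.

The laws under $0$ and $\gamma\one_S$ agree on the event that $S$ is unobserved. This event has probability at least $e^{-4vn}=\alpha^{1/4}>2\alpha$. So no test between them has both errors at most $\alpha$. Hence $\beta_t\ge\gamma^2|S|/4\ge c\gamma^2\min\{d_1d_2,v\}$.

\subsection{Part (c)}

Suppose the limit superior is less than $\sigma^2/8$. For a large integer $J$ and $1\le j\le J$, put
\[
t_j=J^j,\qquad\theta_j=\sigma\sqrt{\frac{\log J}{2t_j}} .
\]
We have $\log\log t_j\le(1+o(1))\log J$ uniformly in $j$. So for large $J$, all $j$ satisfy $\theta_j\le\gamma$ and $\beta_{t_j}<\theta_j^2d_1d_2/4$. The events $\Omega_j=\{\fro{\widetilde\Theta_{t_j}}^2>\beta_{t_j}\}$ then satisfy
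\[
\PP_0\Big(\bigcup_j\Omega_j\Big)\le\alpha,\qquad\PP_{\theta_j}(\Omega_j)\ge1-\alpha .
\]
Let $\ell_j$ be the likelihood ratio of $\PP_{\theta_j}$ against $\PP_0$ at time $t_j$, and let $\bar\ell=J^{-1}\sum_j\ell_j$. Then $\E_0\bar\ell=1$, and for $j\le k$,
\[
\E_0[\ell_j\ell_k]=\exp\big(\theta_j\theta_kt_j/\sigma^2\big)=\exp\big(\tfrac12J^{-(k-j)/2}\log J\big).
\]
Consequently $\operatorname{Var}_0\bar\ell\le J^{-1/2}+\exp\big(\tfrac12J^{-1/2}\log J\big)-1$, which tends to zero. On the other hand,
\[
1-\alpha\le\frac1J\sum_j\E_0\big[\ell_j\one_{\Omega_j}\big]\le\E_0\big[\bar\ell\,\one_{\bigcup_j\Omega_j}\big]\le\alpha+\sqrt{\operatorname{Var}_0\bar\ell}.
\]
For large $J$ this contradicts $\alpha\le1/10$. \qed

\end{document}
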